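Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62C20, 62L05, 62M10

# A LIMITING DESCRIPTION OF CONTROL IN A ONE-ARMED BANDIT PROBLEM WITH SHORT- AND LONG-RANGE DEPENDENT GAUSSIAN NOISE

We find the exact asymptotics of the minimax and local Bayesian risks for a one-armed bandit with a bounded mean and stationary Gaussian noise. The loss is the pseudo-regret. The spectral density is fixed and has the form $|1-e^{i\lambda}|^{1-2H}g(\lambda)$, where $0<H<1$ and $g$ is continuous and positive. For $H<1/2$ the limit is an optimal stopping problem. For $H=1/2$ it is a nonlinear second-order equation in which the density of observations is controlled. Given the variance inside batches and the variance of batch totals, the worst-case equation is explicit. For $H>1/2$ exploration is asymptotically free, and the minimax constant is given by a formula. We determine exactly when stopping strategies remain asymptotically minimax. They fail whenever the long-run variance exceeds the one-step variance. Finally, for every $\delta>0$, one strategy that does not know the spectral density attains the minimax constant within $\delta$ for each such density with $\delta\le H\le1-\delta$.

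*Keywords: Gaussian one-armed bandit; batch processing; minimax risk; long-range dependence; limiting description.*

## Introduction

The one-armed bandit describes the choice between a processing method of known efficiency and a method whose efficiency has to be learned. For independent incomes, it is enough to decide when to abandon the unknown method for good [3]. The Gaussian version of this stopping problem is described in [1, 2] by a differential equation in which the unknown variance is a constant parameter. The equation is the same whether the variance is estimated inside batches [1] or from batch totals [2].

If successive data are correlated, these two estimates generally have different limits. One may then ask which of them belongs in the equation. We show that in general the equation itself changes, and that the optimal control need not be a stopping rule.

Formally, let $\xi_n=m+\varepsilon_n$, $n=1,\dots,N$, where $m$ is unknown. The noise is a centered stationary Gaussian sequence with covariances $\gamma(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)d\lambda$, where

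$$f(\lambda)=|1-e^{i\lambda}|^{1-2H}g(\lambda),\qquad 0<H<1,\tag{1}$$

and $g$ is even, continuous and positive. This class contains the stationary invertible ARMA and fractional ARIMA processes, and fractional Gaussian noise.

At time $n$, a possibly randomized strategy $\sigma$ chooses one of two actions. The first has mean income zero and reveals nothing. The second has mean income $m$ and reveals $\xi_n$. If $S$ is the set of times at which the second action is used, the loss is

$$L_N(\sigma,m)=Nm^+-m\,\mathbf E|S|.\tag{2}$$

This is the pseudo-regret. It equals the regret of [1] for independent noise. In general it gives no credit for predicting the noise, which is appropriate, for example, when $\varepsilon_n$ is a measurement error (see also the remark in section 2). For a fixed $C>0$, the minimax risk is

$$R_N(f)=\inf_\sigma\sup_{|m|\le C}L_N(\sigma,m).$$

We call $\sigma$ a *stopping strategy* if $S$ is always an initial segment of $\{1,\dots,N\}$.

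For independent incomes, diffusion limits are studied in [4–7], and the minimax constant of the one-armed problem is numerically about $0.37$ [5, 6]. Bandits with stationary dependent incomes are considered in [8, 9]. The closest work is [9], which bounds the pseudo-regret under mixing conditions, with minimax bounds matching up to a logarithm for slow mixing. It also observes that the additional term caused by slow mixing does not depend on the number of arms. Nonsequential design under correlated errors is studied in [10], and control of the rate of information at a given cost in [11]. We know of no earlier exact minimax constants or limiting equations for a bandit with serially correlated noise.

This article gives them for the whole class (1). The risk has order $N^H$. In the limit, the available information is determined by the *number* of observations if $H<1/2$, by their *density* if $H=1/2$, and by the *elapsed time alone* if $H>1/2$.

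Section 1 studies the information in a set of observations. Section 2 gives the limiting description (theorem 1) and its worst case for two given variances (theorem 2). Section 3 determines when stopping strategies are asymptotically minimax (theorem 3). Section 4 treats an unknown spectral density (theorem 4).

## 1. Information in a Set of Observations

For a finitely supported real sequence $w$ with Fourier transform $\hat w$, put

$$Q_f(w)=\operatorname{Var}\sum w_n\varepsilon_n=(2\pi)^{-1}\int|\hat w|^2f\,d\lambda.$$

For a finite set $S$, let $\Gamma_S$ be the covariance matrix of $\xi_S=(\xi_n)_{n\in S}$, and let

$$X(S)=\mathbf 1^T\Gamma_S^{-1}\xi_S,\qquad I(S)=\mathbf 1^T\Gamma_S^{-1}\mathbf 1=\max_{\operatorname{supp}w\subset S}\frac{(\sum w_n)^2}{Q_f(w)}.\tag{3}$$

The information $I(S)$ is nondecreasing in $S$. Write $I_n=I(\{1,\dots,n\})$ and $a=2-2H$. Adenstedt's theorem [12] states that under (1)

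$$I_n\sim\frac{\mathrm B(3/2-H,\,3/2-H)}{\Gamma(2-2H)\,g(0)}\,n^{a}.\tag{4}$$

In particular, $I_n/I_N-(n/N)^a\to0$ uniformly in $n\le2N$.

We pass to invariant variables by putting

$$m=\alpha I_N^{-1/2},\qquad \ell_N(\sigma,\alpha)=I_N^{1/2}L_N(\sigma,m)/N=\alpha^+-\alpha\,\mathbf E|S|/N.$$

Let $Z(u)=\alpha u+W(u)$, $0\le u\le1$, where $W$ is a Wiener process. Let $\mathcal F_u$ be the completed filtration generated by $Z$ and by an independent randomizer available at time zero. Below, $A$ denotes constants that do not depend on $N$.

**Lemma 1.** *Let $S_n=S\cap[1,n]$ and $u_n=I(S_n)/I_N$. Any strategy can be realized as a function of $Z$ and the randomizer, not involving $\alpha$, so that $u_n$ is a stopping time, $S_{n+1}$ is $\mathcal F_{u_n}$-measurable, and $Z(u_n)=I_N^{-1/2}X(S_n)$. Conversely, a strategy that fixes its actions batch by batch can generate $Z$ on $[0,u_n]$ from the values of $X(S_n)$ at the ends of batches.*

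*Proof.* Suppose that $S$ has been observed and $n$ is the next observation time. Let $b$ and $d$ be the coefficients and the residual variance of the regression of $\varepsilon_n$ on $\varepsilon_S$. Earlier decisions depend only on observed values and the randomizer. Hence, given the history, $e=\xi_n-b^T\xi_S$ is Gaussian with mean $m(1-b^T\mathbf 1)$ and variance $d$. Block inversion in (3) gives

$$\Delta X=(1-b^T\mathbf 1)e/d,\qquad \Delta I=(1-b^T\mathbf 1)^2/d.$$

So $\Delta X$ is Gaussian with mean $m\Delta I$ and variance $\Delta I$. If $\Delta I>0$, observing $\xi_n$ is equivalent to observing the corresponding increment of $Z$. If $\Delta I=0$, the randomizer can generate $e$. For the converse, insert independent Brownian bridges, whose law does not involve $\alpha$. □

Standard fractional Gaussian noise $\varepsilon_n^0$ is defined by $\operatorname{Var}(\varepsilon_1^0+\dots+\varepsilon_n^0)=n^{2H}$. Its spectral density $f^0$ has the form (1). Thus $f/f^0$ extends to a positive continuous function, whose value at zero we denote by $v$. By (4), the information $I_n^0$ for this noise satisfies $I_n^0\sim vI_n\sim\kappa n^a$, where $\kappa$ is a continuous function of $H$ alone.

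**Lemma 2.** *Let $B_1,\dots,B_L$ be the totals of $\xi_n$ over $L$ consecutive batches of size $M$. As $M\to\infty$, the covariance matrix of $(B_l)/(v^{1/2}M^H)$ tends to that of $(\varepsilon_l^0)$.*

*If $q$ is fixed and divides $M$, let $\tilde B_l$ be $q$ times the total over those times of the batch that are divisible by $q$. Then $\mathbf E\tilde B_l=\mathbf EB_l$ and $\operatorname{Var}(\tilde B_l-B_l)=O(M)$, which is $o(M^{2H})$ for $H>1/2$.*

*Proof.* In the spectral integral for $\operatorname{Var}(\varepsilon_1+\dots+\varepsilon_n)$, frequencies outside a fixed neighborhood of zero contribute $O(1)$. Comparison with $f^0$ shows that this variance is asymptotic to $vn^{2H}$. The covariances follow by polarization.

The transform of the weights of $\tilde B_l-B_l$ is the product of $h(\lambda)=qe^{iq\lambda}-\sum_{n=1}^qe^{in\lambda}$ and a sum of $M/q$ distinct exponentials. Since $h(0)=0$, the function $|h|^2f$ is bounded. Parseval's identity completes the proof. □

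The next lemma says that for $H<1/2$ consecutive observations are asymptotically the most informative.

**Lemma 3.** *Let $H<1/2$ and $\delta>0$. For large $N$ and all $S\subset\{1,\dots,N\}$,*

$$I(S)/I_N\le(|S|/N+\delta)^a.$$

*Proof.* Put $f_0=vf^0$. Its covariances $\gamma_0(k)$ are negative and increasing for $k\ge1$, and their sum over all integers is zero. Therefore

$$Q_{f_0}(w)=\tfrac12\sum_{n\ne n'}|\gamma_0(n-n')|(w_n-w_{n'})^2.\tag{5}$$

We use the rearrangement theorem [13, theorem 371]. For a nonnegative symmetric decreasing kernel $c$, the sum $\sum c_{n-n'}z_nz_{n'}$ over arrangements of given $z_n\ge0$ is largest when $z_0\ge z_1\ge z_{-1}\ge z_2\ge\cdots$. This arrangement preserves $\sum z_n^2$, so it does not increase (5). Its support is an interval. Hence, for $z\ge0$ with at most $s$ nonzero entries,

$$\Big(\sum z_n\Big)^2\le v^{-1}I_s^0\,Q_{f_0}(z).\tag{6}$$

Fix $\theta\in(0,1)$. Let $h$ be a moving average with equal weights, so long that $|\hat h|^2f_0\le(1+\theta)f$ everywhere. We also have $|1-\hat h|^2\le Af$.

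We may assume that $I(S)\ge\delta^aI_N$. Choose $w$ supported on $S$ with $\sum w_n=1$ and $Q_f(w)=1/I(S)$. Then $\|h*w-w\|_2^2=O(N^{-a})$, where $a>1$.

Put $z=(h*w-\theta/N)^+$. Outside $S$ it has $O(N^{2-a})=o(N)$ nonzero entries. Summing over $S$ and using the Cauchy–Schwarz inequality gives $\sum z_n\ge1-\theta-o(1)$. By (5),

$$Q_{f_0}(z)\le Q_{f_0}(h*w)\le(1+\theta)/I(S).$$

Now (4) and (6) yield $I(S)/I_N\le(1+\theta)(1-\theta)^{-2}(|S|/N)^a+o(1)$, uniformly in $S$. Take $\theta$ small. □

For $H=1/2$, define the best relative rate of information at observation density $p\in[0,1]$:

$$j(p)=\lim_{n\to\infty}j_n(p),\qquad j_n(p)=\frac{f(0)}n\max\mathbf E\,I(S).\tag{7}$$

The maximum is over random subsets $S\subset\{1,\dots,n\}$ with $\mathbf E|S|=pn$.

**Lemma 4.** *Let $H=1/2$.*

*(a) The limit (7) exists uniformly in $p$. It is continuous, concave and nondecreasing, with $j(0)=0$ and $j(1)=1$.*

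*(b) Divide $\{1,\dots,N\}$ into a fixed number $K$ of nearly equal consecutive batches. If $S$ occupies the fraction $p_i$ of batch $i$, then, uniformly in $S$,*

$$I(S)/I_N\le K^{-1}\sum_ij(p_i)+o(1).\tag{8}$$

*For every $p$ there are nonrandom subsets of a batch, called $p$-patterns, whose densities tend to $p$ and whose unions give equality in (8).*

*(c) The identity $j(p)\equiv p$ holds if and only if $I(S)\le|S|/f(0)$ for all finite $S$.*

*Proof.* The eigenvalues of $\Gamma_S$ lie between $\min f$ and $\max f$. In particular, $I(S)\le|S|/\min f$.

Approximate $f$ uniformly by a positive trigonometric polynomial, with covariance matrices $\Gamma'_S$. Then approximate $1/x$ on $[\min f/2,2\max f]$ by a polynomial $P$. Given $\delta>0$, we obtain $\|\Gamma_S^{-1}-P(\Gamma'_S)\|\le\delta/2$ for all $S$.

The sum of row $n$ of $P(\Gamma'_S)$ is bounded, and depends only on the part of $S$ within a fixed distance of $n$. So, for any $k$ disjoint intervals $\Delta_i$ covering $S$,

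$$\Big|I(S)-\sum_iI(S\cap\Delta_i)\Big|\le\delta|S|+A_\delta k.\tag{9}$$

Each $j_n$ is concave and nondecreasing, vanishes at zero, and has Lipschitz constant at most $f(0)/\min f$. Apply (9) to intervals of length $L$. Selecting one interval at random bounds $j_n$ from above, and repeating an optimal random subset bounds it from below. We get

$$\limsup_n\|j_n-j_L\|_\infty\le f(0)(\delta+A_\delta/L).$$

Thus $(j_n)$ is a Cauchy sequence. Since $I_n\sim n/f(0)$, this proves (a).

Inequality (8) follows from (9). An optimal random set in (7) can be chosen to take at most two values. To obtain a $p$-pattern, fill intervals of length $L=\lfloor\sqrt N\rfloor$ with the two optimal sets for $j_L(p)$, in the required proportions. Then (9) gives the rest of (b).

The condition in (c) gives $j(p)\le p$, and concavity gives equality. Conversely, let $I(S)>|S|/f(0)$. Replacing $f$ by a close trigonometric polynomial changes all values of $I$ by a factor close to one. It also makes sufficiently distant translates of $S$ independent. Repeating $S$ with a long period therefore gives $j(p)>p$ for some $p$. □

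For example, let $\gamma(k)=D\phi^{|k|}$ with $0<\phi<1$. An observation made $d$ steps after the preceding one adds information $D^{-1}(1-\phi^d)/(1+\phi^d)$. Spaced observations are more informative than consecutive ones, so $j$ is not linear.

## 2. Limiting Description. Differential Equation

Given a measurable process $p_t\in[0,1]$, $0\le t\le1$, put $T_t=\int_0^tp_s\,ds$ and define its *clock*

$$U_t=\begin{cases}T_t^{\,2-2H},&H<1/2,\\[2pt] \int_0^tj(p_s)\,ds,&H=1/2,\\[2pt] t^{\,2-2H},&H>1/2.\end{cases}\tag{10}$$

We call $p$ a *control* if each $U_t$ is a stopping time and $(T_s)_{s\le t}$ is $\mathcal F_{U_t}$-measurable. Its loss is

$$\ell(\alpha)=\alpha^+-\alpha\,\mathbf E_\alpha T_1.$$

A *stopping rule* is a control $p_t=\mathbf 1\{t<\tau\}$, where $\tau\in[0,1]$ and $\tau^a$ is a stopping time. If $H<1/2$, or if $H=1/2$ and $j(p)\equiv p$, every control has the same loss as the stopping rule $\tau=T_1$.

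A *local criterion* is either $\Psi(\ell)=\max_{|\alpha|\le c}\ell(\alpha)$ or $\Psi(\ell)=\int\ell\,d\varrho$, where $\varrho$ is a prior on $[-c,c]$. Let $V(\Psi)$ be its infimum over controls. In these two cases we also write $V_c$ and $V(\varrho)$. Finally, put $r=\sup_cV_c$.

For $H=1/2$, a *$K$-step control* is one that chooses a constant value from $\{0,1/K,\dots,1\}$ at the beginning of each of $K$ equal time intervals.

**Lemma 5.** *Let $H=1/2$. Suppose that, for each $k\le K$, the random variables $p_1,\dots,p_k\in[0,1]$ are known at a stopping time not exceeding $K^{-1}(1+\sum_{i\le k}j(p_i))$. Then some $K$-step control satisfies $|T_1-K^{-1}\sum_kp_k|\le3/K$.*

*Proof.* Use the values $1,1,p_1,\dots,p_{K-2}$, rounded upwards. Before step $k+2$ the clock is at least $K^{-1}(2+\sum_{i<k}j(p_i))$. Since $j\le1$, the value $p_k$ is already known. □

By Jensen's inequality, the lemma applies to the averages of any control over the $K$ intervals. Thus $K$-step controls attain $V(\Psi)$ within $3c/K$. The same argument compares two functions with the properties in lemma 4(a):

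$$\tilde j\ge j-1/K\quad\Longrightarrow\quad V(\Psi;\tilde j)\le V(\Psi;j)+3c/K.\tag{11}$$

So $V(\Psi)$ is nonincreasing and continuous in $j$. It is also continuous in $H$ on each side of $1/2$. Indeed, $t^a\le(t+\theta)^{a'}$ for $a'$ near $a$, and a delay of $\theta$ changes the loss on $[-c,c]$ by at most $c\theta$.

**Lemma 6.** *For any strategies $\sigma_N$, we have $\liminf\Psi(\ell_N(\sigma_N,\cdot))\ge V(\Psi)$. For stopping strategies, $V(\Psi)$ may be replaced by the infimum over stopping rules.*

*Proof.* Realize $\sigma_N$ as in lemma 1. Fix $\theta>0$ and let $N$ be large.

If $H<1/2$, lemma 3 shows that $\tau=\min(1,|S|/N+\theta)$ satisfies $\tau^a\ge u_N$. Since $\tau$ is $\mathcal F_{u_N}$-measurable, it defines a stopping rule. Its loss on $[-c,c]$ is within $c\theta$ of $\ell_N$. For a stopping strategy, (4) gives the same conclusion for every $H$.

If $H=1/2$, apply (8) to the first $k$ batches, for each $k$. The fractions $p_k$ satisfy the assumption of lemma 5. Let $K\to\infty$.

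If $H>1/2$, then $u_n\le I_n/I_N\le(n/N+\theta)^a$. Hence the actions of $\sigma_N$, delayed by $\theta$, form a control. □

For section 4 we need an upper bound that is stable under changes of $f$. Define the *type* of $f$ to be the number $H$ if $H\ne1/2$, and the function $f$ if $H=1/2$. The types form a metrizable space $\mathcal P$. It is the disjoint union of $(0,1/2)$, $(1/2,1)$, and the set of positive even continuous functions with the uniform metric.

**Lemma 7.** *For any $f$, $\Psi$ and $\delta>0$, there are strategies $\sigma_N$ and a neighborhood of the type of $f$ with the following property. Under every density $\tilde f$ of the form (1) whose type lies in this neighborhood,*

$$\limsup\Psi(\ell_N(\sigma_N,\cdot))\le V(\Psi;\tilde f)+\delta.$$

*For $H<1/2$ these are stopping strategies.*

*Proof.* **The case $H=1/2$.** Take a nearly optimal $K$-step control $p_1,\dots,p_K$ with $K$ large. Use the second action on all of batch 1, and on a $p_k$-pattern in batch $k+1$. By lemma 4(b), the normalized information before batch $k+1$ is

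$$K^{-1}\Big(1+\sum_{i<k}j(p_i)\Big)+o(1).$$

By lemma 1, this is enough to compute $p_k$. Thus $\big||S|/N-T_1\big|\le1/K+o(1)$.

This strategy uses the data only through at most $K(K+1)^K$ linear forms $X(S)$. Suppose that $|\tilde f/f-1|\le\theta$. For the same $m$, these forms keep their means, and their covariance matrix lies between $1-\theta$ and $1+\theta$ times the original one. Their joint law therefore changes by at most $A_K\theta$ in total variation.

The normalization of $\alpha$ changes by a factor $1+O(\theta)$, which changes the law of $Z$ by $O(c\theta)$. The function $j$ changes by $O(\theta)$. With (11), the claim follows for small $\theta$.

**The case $H\ne1/2$.** Take a nearly optimal control, which for $H<1/2$ is a stopping rule. First consider the ideal batch totals

$$Y_l=\alpha(\kappa L^a)^{-1/2}+\varepsilon_l^0,\qquad l=1,\dots,L.$$

By lemma 1, $Y_1,\dots,Y_l$ generate $Z$ up to time $I_l^0/(\kappa L^a)$. Fix a small $\theta$ and put $d=\lceil\theta L\rceil$. For large $L$ and all $l\ge d$, this time is at least $((l-d)/L)^a$. So the control is then known on $[0,(l-d)/L]$.

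Use the second action on the first $d+1$ batches. In batch $l+1$, for $l>d$, use it on the fraction that the control uses on $[(l-d-1)/L,(l-d)/L]$. For $H<1/2$, round this fraction up to $0$ or $1$. This gives a stopping strategy that needs only the totals it has observed. In both cases the overall fraction is within $(d+2)/L$ of $T_1$.

Let $F(y)$ be the expected overall fraction when the input is $y\in\mathbb R^L$. Add a small independent Gaussian noise to each input. This changes the nondegenerate Gaussian law of $Y$ arbitrarily little in total variation, uniformly in $\alpha$. So we may assume that $F$ is Lipschitz.

In the actual problem, use batches of size $M=N/L+O(1)$, divisible by $2kq$, where $k,q$ are large fixed integers. For $H>1/2$, also use the second action at all multiples of $q$, and replace $B_l$ by $\tilde B_l$. This adds at most $1/q$ to the fraction.

Divide the first batch into $2k$ equal parts with totals $b_i$, and put

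$$s^2=\frac{(2k)^{2H}}{(4-2^{2H})k}\sum_{i=1}^k(b_{2i}-b_{2i-1})^2.$$

Give the rule the inputs $B_l/s$. By lemma 2 and the ergodicity of fractional Gaussian noise, $s^2/(vM^{2H})\to1$ in probability as $N\to\infty$ and then $k\to\infty$. The inputs therefore converge in law to $Y$, uniformly in $|\alpha|\le c$. This proves the bound under $f$.

Now fix all parameters of the rule. The inputs do not change when the data are multiplied by a positive constant. By lemma 2, their limit law under $\tilde f$ depends only on $\alpha$ and the exponent $\tilde H$, and it does so continuously. The continuity of $V(\Psi)$ in $H$ completes the proof. □

It remains to deal with large $|\alpha|$. A strategy that has used the second action on an initial segment can *join* any strategy $\sigma$: it runs $\sigma$ on the recorded data and follows it afterwards. Before joining, we apply a Student-type test to a fixed number of batch totals (compare [14]).

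**Lemma 8.** *For $\delta\in(0,1/2)$ there are a number $c$ and a preliminary test, both depending only on $\delta$, with the following property. Let $\delta\le H\le1-\delta$, and let $\tilde\sigma_N$ run the test and join $\sigma_N$ if the test makes no decision. Then*

$$\limsup_N\sup_{|m|\le C}\ell_N(\tilde\sigma_N,\alpha)\le\limsup_N\max_{|\alpha|\le c}\ell_N(\sigma_N,\alpha)+\delta.$$

*If $\sigma_N$ is a stopping strategy, so is $\tilde\sigma_N$.*

*Proof.* Put $\eta=\delta/2$, fix an integer $k$ with $\eta(k-1)\ge2$, and let $t_0>0$ be small. The test uses the second action and examines the data at the times $n=k2^i\in[\ln N,t_0N]$.

At such a time, put $t=n/N$ and divide the data into $k$ equal batches. Let $y$ be the vector of their totals, $\bar y$ its average, and $s=\|y-\bar y\mathbf 1\|$. If $|\bar y|>t^{-\eta}s$, the test decides for the rest of the horizon. It chooses the second action if $\bar y>0$ and the first otherwise.

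Normalize $y$ as in lemma 2. For large $N$ we have $y=b\mathbf 1+z$, where $b/(\alpha t^{1-H})$ and the covariance eigenvalues of the centered Gaussian vector $z$ lie in $[1/A,A]$. In this proof $A$ depends only on $\delta$.

If the decision condition fails at time $n$, then $|b|\le2t^{-\eta}\|z\|$. By Markov's inequality, this has probability at most

$$A\min(x,x^2),\qquad x=t^{H-1-\eta}/|\alpha|.\tag{12}$$

A wrong decision requires $|\bar z|>|b|$ and $\|z-\bar z\mathbf 1\|<t^\eta|\bar z|$. Integrating the Gaussian density bounds its probability by

$$At^{\eta(k-1)}\int_{|b|}^\infty x^{k-1}e^{-x^2/A}dx\le At^2/|b|\le At/|\alpha|.$$

Summing over the examination times, wrong decisions cost at most $At_0$.

The observations before the first examination cost at most $2CI_N^{1/2}N^{-1}\ln N=o(1)$. By (12), the other observations of the test cost at most $A\sum t^{H-\eta}\le At_0^{\delta/2}$.

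After joining, the loss for $|\alpha|\le c$ is at most that of $\sigma_N$. For $|\alpha|>c$, the quadratic bound in (12) at the last examination bounds it by $At_0^{-4}/c$. Choose $t_0$ small and then $c$ large. □

For a prior $\varrho$ on $[-c,c]$, the posterior mean of $\alpha$ given $Z(u)=x$ is

$$\mu(x,u)=\frac{\int\alpha e^{\alpha x-\alpha^2u/2}\varrho(d\alpha)}{\int e^{\alpha x-\alpha^2u/2}\varrho(d\alpha)}.$$

Let $\Phi$ denote the standard normal distribution function.

**Theorem 1.** *Let $f$ have the form (1). Then $0<r<\infty$ and*

$$R_N(f)\sim r\,NI_N^{-1/2}.\tag{13}$$

*If $m=\alpha I_N^{-1/2}$ and $\alpha$ has a compactly supported prior $\varrho$, the Bayesian risk divided by $NI_N^{-1/2}$ tends to $V(\varrho)$. Moreover:*

*(i) For $H<1/2$, the values $V_c$ and $V(\varrho)$ are those of optimal stopping of the process $Z(t^{2-2H})$, with loss $\alpha^+-\alpha\mathbf E_\alpha\tau$.*

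*(ii) For $H=1/2$, we have $V(\varrho)=\int\alpha^+d\varrho-G(0,0,0)$, where $G(x,u,t)$ is the unique bounded uniformly continuous viscosity solution of*

$$G'_t+\max_{0\le p\le1}\Big\{p\mu+j(p)\big(G'_u+\mu G'_x+\tfrac12G''_{xx}\big)\Big\}=0,\qquad G(x,u,1)=0.\tag{14}$$

*(iii) For $H>1/2$, the limits are the same as if $\xi_n$ were revealed after either action, and*

$$r=\max_{\alpha>0}\ \alpha\int_0^1\Phi(-\alpha t^{1-H})\,dt.\tag{15}$$

*Proof.* Lemmas 6 and 7 give the limit $V(\Psi)$ for every local criterion. Together with lemma 8 they give, for every small $\delta$,

$$r\le\liminf I_N^{1/2}R_N/N\le\limsup I_N^{1/2}R_N/N\le V_{c(\delta)}+\delta.\tag{16}$$

This proves that $r$ is finite and is the limit. It is positive because the laws of $Z$ for $\alpha=\pm1$ are not singular. Statement (i) was noted after (10).

For (ii), consider the controlled diffusion

$$dx=j(p)\mu(x,u)\,dt+j(p)^{1/2}dW,\qquad du=j(p)\,dt,$$

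with income rate $p\mu$. Its coefficients are bounded, continuous in $p$, and Lipschitz in $(x,u)$. Under these conditions, the value function is the unique bounded uniformly continuous viscosity solution of (14) [16, chapter V]. It is also the limit of the values over step controls with refining grids of times and actions [15, chapter 3].

For $K$-step controls, this diffusion has the same transition laws and expected one-step incomes as our Bayesian problem. Lemma 5 now gives (ii).

For (iii), the proof of lemma 6 used only $u_n\le I_n/I_N$. So it remains valid when all $\xi_n$ are revealed. The control $p_t=\mathbf 1\{Z(t^a)>0\}$ has loss $|\alpha|\int_0^1\Phi(-|\alpha|t^{1-H})dt$, which tends to zero at infinity. Let $\pm\alpha^*$ be points of maximum. For the uniform prior on these two points, this control follows the sign of the posterior mean and is therefore Bayesian. This proves (15). □

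**Remark.** Let $H=1/2$ and $b=\sum_{n\ge1}\mathbf E|\mathbf E(\varepsilon_n\mid\varepsilon_i,\ i\le0)|<\infty$, as holds for ARMA noise. Suppose that the horizon is divided in advance into $K$ batches, and that the actions in each batch are fixed before it begins. Conditioning on the past gives $|\mathbf E\sum_{n\in S}\varepsilon_n|\le Kb$. The strategies constructed above use $O(\ln N)$ batches. So (13) also holds for the regret of [1], defined by realized incomes, in the class of $K$-batch strategies with $K/\ln N\to\infty$ and $K=o(\sqrt N)$.

We return to the two variance estimates. For $H=1/2$ and large batches, the estimate inside batches measures $D=\gamma(0)$. The estimate from batch totals measures the long-run variance $D_\infty=f(0)$. These two numbers determine the worst case of (14). Put

$$\beta=\min(1,D/D_\infty),\qquad j_\beta(p)=\frac p{\beta+(1-\beta)p}.\tag{17}$$

**Theorem 2.** *Fix $D,D_\infty>0$. Over all $f$ of the form (1) with $H=1/2$, $\gamma(0)=D$ and $f(0)=D_\infty$,*

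$$\sup_f\lim_N\frac{R_N(f)}{\sqrt{D_\infty N}}=r(j_\beta),\qquad \sup_fV(\varrho;f)=V(\varrho;j_\beta).$$

*Each of the minimax limits is at least $r_*=\max_{\alpha>0}\alpha\int_0^1\Phi(-\alpha\sqrt t)\,dt\approx0.265$, and $r(j_\beta)\to r_*$ as $\beta\to0$.*

*Proof.* Include each of $1,\dots,n$ in $S$ independently with probability $p$. Then

$$\mathbf EQ_f(\mathbf 1_S)=n\big(p^2D_\infty+p(1-p)D\big)+o(n).$$

Take expectations in $I(S)\ge2x|S|-x^2Q_f(\mathbf 1_S)$ and optimize over $x$. This gives $j(p)\ge pD_\infty/(pD_\infty+(1-p)D)$. Since also $j(p)\ge p$, we have $j\ge j_\beta$.

If $D\ge D_\infty$, take $f=D-(D-D_\infty)\cos\lambda$. Its minimum is at zero, so $j(p)=p=j_\beta(p)$.

If $D<D_\infty$, let the noise be a sum of two independent parts. The first is white noise of variance $D_k=(kD-D_\infty)/(k-1)$, with $k$ large. The second is the average of $k$ consecutive terms of white noise of variance $D_\infty-D_k$. This noise has the required two variances. If $w$ is supported on $S\subset\{1,\dots,n\}$ and sums to one, the Cauchy–Schwarz inequality gives

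$$Q_f(w)\ge\frac{D_k}{|S|}+\frac{D_\infty-D_k}{n+k}.$$

By (3) and Jensen's inequality, $j\le j_{D_k/D_\infty}$. Hence $j\to j_\beta$ uniformly as $k\to\infty$. By (11), $\sup_fV(\Psi;f)=V(\Psi;j_\beta)$ for every local criterion. Taking the supremum over $c$ gives the minimax statement.

Since $U_t\le t$, the two-point prior used for (15) gives $r\ge r_*$. Conversely, average $\max(1/K,\mathbf 1\{Z(t)>0\})$ over $K$ equal intervals. For small $\beta$ we have $j_\beta(1/K)\ge1-1/K$, so lemma 5 applies and gives $V_c(j_\beta)\le r_*+4c/K$. In (16) the number $c(\delta)$ does not depend on $f$. Letting $\beta\to0$, then $K\to\infty$, then $\delta\to0$ completes the proof. □

For $\beta=1$ we recover the stopping problem of [1], with the variance estimated from batch totals. For $\beta<1$, both variances enter. Write $b=G'_u+\mu G'_x+\frac12G''_{xx}$. Where $\mu<0$ and $b\ge0$, the maximum in (14) with $j=j_\beta$ is attained at

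$$p=\frac{\sqrt{\beta b/|\mu|}-\beta}{1-\beta},$$

truncated to $[0,1]$. Intermediate values of $p$ correspond to using a doubtful method on a thinned part of the data.

## 3. When Stopping Strategies Are Asymptotically Minimax

**Theorem 3.** *Let $f$ have the form (1). Stopping strategies attain the maximal loss $(1+o(1))R_N(f)$ if and only if either $H<1/2$, or $H=1/2$ and*

$$I(S)\le|S|/f(0)\quad\text{for all finite }S.\tag{18}$$

*For $H=1/2$, condition (18) holds if $f$ is smallest at zero, and fails if $D_\infty>D$.*

*Proof.* The last sentence follows from $I(S)\le|S|/\min f$ and $I(\{1\})=1/D$.

**Sufficiency.** For $H<1/2$, use lemmas 7 and 8. Under (18), $j(p)\equiv p$, so stopping rules approach $V_c$. By lemma 1 and (4), a stopping strategy can follow such a rule with an arbitrarily small delay. Then apply lemma 8.

For necessity, let $r_0$ be defined as $r$, but with stopping rules only. By lemma 6 it is enough to prove $r<r_0$.

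**Necessity for $H>1/2$.** Take the uniform prior on $\pm\alpha^*$, and let $\mu_t=\alpha^*\tanh(\alpha^*Z(t^a))$ be the posterior mean. The Bayesian loss of a stopping rule is

$$r+\mathbf E\int_0^1|\mu_t|\,\big|p_t-\mathbf 1\{\mu_t>0\}\big|\,dt.$$

With positive probability, $Z(t^a)\le-1$ for $t\in[1/4,1/2]$ and $Z(t^a)\ge1$ for $t\in[3/4,1]$. On this event every stopping rule disagrees with the sign of $\mu_t$ throughout one of the two intervals. Hence $r_0>r$.

**Necessity for $H=1/2$.** Suppose that (18) fails, so that $j(p)>p$ for some $p$. Suppose also that $r=r_0$. We derive a contradiction in three steps.

*Step 1: a minimax rule.* By [17], any sequence of randomized stopping times in $[0,1]$ has a subsequence $\tau_i$ and a randomized stopping time $\tau$ such that $\mathbf E_0Y\tau_i\to\mathbf E_0Y\tau$ for all integrable functionals $Y$ of $Z$. Apply this to nearly minimax rules on growing intervals, with $Y=e^{\alpha Z(1)-\alpha^2/2}$. We obtain a rule whose loss satisfies $\ell_\tau\le r$ on $\mathbb R$.

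The event $\{0<\tau<1\}$ has positive probability. Otherwise $\tau$ would be $\mathcal F_0$-measurable, $\mathbf E_\alpha\tau$ would be constant, and $\ell_\tau$ would be unbounded. Choose $u_0>0$ and $b$ such that, for

$$E_0=\{\tau>u_0,\ |Z(u_0)|\le b\},\qquad E_1=E_0\cap\{\tau<1\},$$

the event $E_1$ has positive probability. Note that $\mathbf P_\alpha(E_0)\le Ae^{-\alpha^2/A}$.

*Step 2: a prior.* The bounded losses of controls form a convex subset of $C_b(\mathbb R)$. It does not meet the open convex set $\{\ell:\sup\ell<r\}$. The separation theorem gives a positive linear functional $\Lambda$ with $\Lambda(1)=1$ and $\Lambda(\ell)\ge r$ for all these losses. On functions vanishing at infinity, $\Lambda$ is integration against a finite measure $\varrho$.

We claim that $\varrho(\mathbb R\setminus\{0\})>0$. Consider the rule that stops at the first $t=2^{-i}$, $i\ge1$, with $Z(t)\le-t^{1/4}$. For $\alpha>0$ and $\alpha<0$ respectively, its loss is at most

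$$\sum_t\alpha\,\Phi(-t^{-1/4}-\alpha\sqrt t),\qquad \sum_t|\alpha|\,t\,\Phi(t^{-1/4}-|\alpha|\sqrt t).$$

The terms are bounded by $t^{-1/2}e^{-1/(2\sqrt t)}$ and $2t^{1/4}$, and tend to zero as $|\alpha|\to\infty$. So this loss vanishes at infinity, as well as at zero. Its integral against $\varrho$ is at least $r$, which proves the claim.

Normalize $\varrho$, and let $\mathbf E$ include averaging over $\alpha\sim\varrho$. If a control agrees with $\tau$ outside $E_0$, then $\ell-\ell_\tau$ vanishes at infinity. Since $\Lambda(\ell)\ge r\ge\Lambda(\ell_\tau)$, such a control satisfies

$$\mathbf E\,\alpha(T_1-\tau)\le0.\tag{19}$$

*Step 3: two modifications of $\tau$.* For $u\ge u_0$, define

$$\mu_u=\mathbf E(\alpha\mathbf 1_{E_0}\mid\mathcal F_u),\qquad \nu_u=\mathbf E(\alpha\mathbf 1_{E_0\cap\{\tau=1\}}\mid\mathcal F_u).$$

These martingales are continuous, because they are ratios of martingales of the Wiener filtration under $\mathbf P_0$. Put $k_1=1-p/j(p)>0$ and $k_2=1/j(p)-1\ge0$.

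Fix $u\in[u_0,1)$ and an event $E\in\mathcal F_u$ contained in $E_0\cap\{\tau>u\}$. On $E$, use density $p$ while the clock runs from $u$ to $u+h'$, where $h'=\min(h,\tau-u)$. Then use density one until the clock reaches $\tau$ or the horizon ends. For small $h$, on $E$,

$$T_1=\min(\tau,1-k_2h')-k_1h'.$$

Thus $(T_1-\tau)/h$ converges boundedly to $-k_1-k_2\mathbf 1\{\tau=1\}$ as $h\to0$. Since $E$ is arbitrary, (19) gives

$$k_1\mu_u+k_2\nu_u\ge0\quad\text{on }E_0\cap\{\tau>u\}.$$

Let rational $u$ increase to $\tau$. On $E_1$ we have $\nu_\tau=0$, and therefore $\mu_\tau\ge0$. In particular $\mathbf E\alpha\mathbf 1_{E_1}\ge0$. By step 2, $\varrho$ must give positive mass to $(0,\infty)$.

Now modify $\tau$ differently. On $E_1$, continue at density one until $\tau'=(1+\tau)/2$, and then until the end if $\mu_{\tau'}>0$. This gives

$$\mathbf E\,\alpha(T_1-\tau)=\mathbf E\Big[\mathbf 1_{E_1}\frac{1-\tau}2\big(\mu_\tau+\mu_{\tau'}^+\big)\Big]>0,$$

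because $\mu_{\tau'}>0$ on $E_1$ whenever $Z(\tau')$ is large enough. This contradicts (19). □

## 4. Control with an Unknown Spectral Density

**Theorem 4.** *For every $\delta\in(0,1/2)$ there are strategies $\sigma_N$, depending only on $\delta$ and $N$, such that for every $C$ and every fixed $f$ of the form (1) with $\delta\le H\le1-\delta$,*

$$\limsup_N\ \frac{I_N^{1/2}}N\sup_{|m|\le C}L_N(\sigma_N,m)\le r(f)+\delta.$$

*Proof.* We first estimate the type of $f$ from the first $2n$ observations, where $n=\lfloor\sqrt N\rfloor$. The difference $\Delta$ between the totals of their two halves is centered Gaussian. By lemma 2 its variance is asymptotic to $v(4-2^{2H})n^{2H}$. Therefore

$$\hat H=\ln|\Delta|/\ln n=H+O_P(1/\ln n).$$

If $|\hat H-1/2|>(\ln n)^{-1/2}$, take $\hat H$ as the estimate. Otherwise take

$$\hat f(\lambda)=\sum_{|k|<d}(1-|k|/d)\,\hat\gamma(k)e^{ik\lambda},\qquad d=\lfloor\ln n\rfloor,$$

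where $\hat\gamma(k)$ are the centered sample covariances. For $H=1/2$ we have $\sum\gamma(k)^2<\infty$, so $\mathbf E|\hat\gamma(k)-\gamma(k)|=O(n^{-1/2})$ uniformly in $|k|<d$. By Fejér's theorem, $\hat f\to f$ uniformly in probability. If the estimate falls outside $\mathcal P$, replace it by a fixed type. We obtain a consistent estimate of the type whose law does not depend on $m$.

Take $c$ from lemma 8 with $\delta/2$ in place of $\delta$. Apply lemma 7, with accuracy $\delta/2$, to the maximum over $[-c,c]$. The resulting neighborhoods cover the metrizable space $\mathcal P$. Choose a continuous locally finite partition of unity $(\varphi_i)$ subordinate to this cover, and let $\sigma_N^{(i)}$ be the corresponding strategies.

After the first $2n$ observations, draw an index $i$ with probability equal to the value of $\varphi_i$ at the estimated type, and join $\sigma_N^{(i)}$. With probability tending to one, this index can be coupled to equal an index that is drawn using the true type and is independent of the data.

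The latter index takes finitely many values, and lemma 7 applies under $f$ to each of them. The initial stage costs at most $2cn/N$. So the maximal normalized loss on $|\alpha|\le c$ is at most $V_c(f)+\delta/2+o(1)$. Precede this strategy by the test of lemma 8. □

## Conclusion

For stationary Gaussian noise of the form (1), the one-armed bandit has the three limiting descriptions given by the clock (10). The conclusion of [1] that a short initial stage suffices to learn the variance extends to the whole dependence structure. The reduction to a stopping problem does not extend in general. It fails under long memory, and under short memory whenever batch totals show a larger variance per item than the data inside batches. In these cases spacing the observations strictly reduces the minimax constant.

All limits are taken for a fixed spectral density. We have not obtained rates of convergence or uniformity in $f$.

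## References

1. Kolnogorov A.V. A Limiting Description of Control in a Gaussian One-Armed Bandit Problem. *Journal of Computational and Engineering Mathematics*, 2025. DOI: 10.14529/jcem250102
2. Kolnogorov A.V. A Limiting Description in a Gaussian One-Armed Bandit Problem with Both Unknown Parameters. *Bulletin of the South Ural State University. Series: Mathematical Modelling, Programming and Computer Software*, 2025, vol. 18, no. 1, pp. 35–45.
3. Bradt R.N., Johnson S.M., Karlin S. On Sequential Designs for Maximizing the Sum of n Observations. *The Annals of Mathematical Statistics*, 1956, vol. 27, pp. 1060–1074.
4. Chernoff H., Ray S.N. A Bayes Sequential Sampling Inspection Plan. *The Annals of Mathematical Statistics*, 1965, vol. 36, pp. 1387–1407.
5. Kolnogorov A.V. *Gaussian One-Armed Bandit and Optimization of Batch Data Processing*, arXiv:1901.08845, 2019.
6. Adusumilli K. Risk and Optimal Policies in Bandit Experiments. *Econometrica*, 2025, vol. 93.
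7. Kuang X., Wager S. *Weak Signal Asymptotics for Sequentially Randomized Experiments*, arXiv:2101.09855, 2021.
8. Grünewälder S., Khaleghi A. *Approximations of the Restless Bandit Problem*, arXiv:1702.06972, 2017.
9. Zadorozhnyi O., Blanchard G., Carpentier A. *Restless Dependent Bandits with Fading Memory*, arXiv:1906.10454, 2019.
10. Bickel P.J., Herzberg A.M. Robustness of Design Against Autocorrelation in Time I. *The Annals of Statistics*, 1979, vol. 7, pp. 77–95.
11. Moscarini G., Smith L. The Optimal Level of Experimentation. *Econometrica*, 2001, vol. 69, pp. 1629–1644.
12. Adenstedt R.K. On Large-Sample Estimation for the Mean of a Stationary Random Sequence. *The Annals of Statistics*, 1974, vol. 2, pp. 1095–1107.
13. Hardy G.H., Littlewood J.E., Pólya G. *Inequalities*. Cambridge University Press, 1952.
14. Ibragimov R., Müller U.K. t-Statistic Based Correlation and Heterogeneity Robust Inference. *Journal of Business and Economic Statistics*, 2010, vol. 28, pp. 453–468.
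15. Krylov N.V. *Controlled Diffusion Processes*. New York, Springer, 1980.
16. Fleming W.H., Soner H.M. *Controlled Markov Processes and Viscosity Solutions*. New York, Springer, 2006.
17. Baxter J.R., Chacon R.V. Compactness of Stopping Times. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1977, vol. 40, pp. 169–181.
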